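# The Large-Sample Limit of Metric Learning with Eigenvalue Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines what *DML-eig* (Ying and Li, 2012) learns from a large sample. If the classes overlap, the learned metric does not settle down. After whitening by the similar pairs and rescaling, it converges in total variation to a random matrix whose law depends only on the dimension $d$. With nearest-neighbor pairs the whitening is trivial, so the limit retains no information about the data. We compute this law exactly. In the plane it is the law of the metric induced by a $2\times2$ Gaussian matrix. In every dimension the rescaled dual variables of the eigenvalue problem have Beta distributions. As $d\to\infty$, the limit, scaled to have trace $d$, lies at Frobenius distance $2+o(1)$ from the identity, and its spectrum obeys a semicircle law. In addition, we locate the threshold above which entropy smoothing removes the randomness.

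**Keywords:** metric learning, eigenvalue optimization, consistency, Poisson process, random matrices, entropy smoothing

## 1. Introduction

Nearest-neighbor classification and clustering depend on the distance they use, and many methods learn a Mahalanobis distance from similar and dissimilar pairs of examples (Xing et al., 2002; Bar-Hillel et al., 2005; Weinberger et al., 2005). Most of them optimize an average over pairs or triplets. The method DML-eig of Ying and Li (2012) instead maximizes the *smallest* squared distance between dissimilar pairs, under a bound on the total squared distance between similar pairs. This choice turns metric learning into the minimization of a maximal eigenvalue.

In this work we ask which metric DML-eig returns as the sample grows. The population problem gives no hint. When the classes overlap, dissimilar points come arbitrarily close, so every metric has value zero. The answer is decided by a few extreme pairs.

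Our contribution has three parts. Firstly, we show that the learned metric has a universal random limit (Theorem 2). Randomness persists even for linearly separable classes that touch (Proposition 3). Secondly, we find the exact law of the limit (Theorem 4), using the dual variables of the eigenvalue formulation as coordinates. From it we derive a Wishart law in the plane (Theorem 6) and a semicircle law in high dimension (Theorem 7). Finally, we treat the smoothed problem that the algorithm of Ying and Li solves. Below an explicit threshold it has the same random limit, and in a range above the threshold it just whitens the similar pairs (Theorem 11).

Section 2 derives the limiting problem and Section 3 computes the distribution of its solution. Section 4 deals with smoothing. Earlier work is discussed in Section 5, and Section 6 concludes.

## 2. Metric Learning Model and Limiting Formulation

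Throughout, $d\ge2$ and $N=d(d+1)/2$. We write $\mathbb S^d$ for the $N$-dimensional space of symmetric matrices, with inner product $\langle A,B\rangle=\mathbf{Tr}(AB)$, and $\mathbb S^d_+$ for the positive semi-definite cone. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The spectrahedron is $\mathcal P=\{S\in\mathbb S^d_+:\mathbf{Tr}(S)=1\}$, and $[M]=M/\mathbf{Tr}(M)$. The centered ball of radius $R$ is $B_R$, the volume of $B_1$ is $\kappa_d$, and $\sigma$ is the uniform probability measure on the unit sphere.

The examples $(x_i,y_i)$, $1\le i\le n$, are independent copies of $(x,y)$, where $x\in\mathbb R^d$ and $y$ takes finitely many values, which we order arbitrarily. Let $\mathcal S$ and $\mathcal D$ be sets of ordered pairs of indices with equal and with distinct labels respectively. For $\tau=(i,j)$ put $X_\tau=(x_i-x_j)(x_i-x_j)^\top$, and let $X_{\mathcal S}=\sum_{\tau\in\mathcal S}X_\tau$. DML-eig is the problem

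$$\max\Big\{\min_{\tau\in\mathcal D}\langle X_\tau,M\rangle:\ M\in\mathbb S^d_+,\ \langle X_{\mathcal S},M\rangle\le1\Big\}.\tag{1}$$

We make three assumptions.

- **(A1)** There are bounded functions $f_a$ with $\mathbb P(x\in B,\,y=a)=\int_Bf_a$, and $\rho:=\sum_{a<b}\int f_af_b>0$.
- **(A2)** $(i,j)\in\mathcal D$ whenever $x_j$ is the point nearest to $x_i$ among those with a label other than $y_i$.
- **(A3)** $[X_{\mathcal S}]$ converges in probability to a deterministic positive definite matrix $\Sigma$.

The inequality $\rho>0$ says that the Bayes error is positive. Assumption (A2) holds for *global* pairs, where all pairs are used. It also holds for the *local* pairs of Ying and Li, where each point is paired with its $k$ nearest neighbors of the same label and its $k$ nearest neighbors of other labels, with $k$ fixed. Appendix A verifies (A3) for both constructions under standard conditions. For local pairs it gives $\Sigma=I/d$.

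Let $M_n$ be any measurable choice of solution of (1). It may be defined arbitrarily on the event, of vanishing probability, that $\mathcal D$ is empty or $X_{\mathcal S}$ is singular. Scale does not affect nearest neighbors, so we study

$$S_n=[\Sigma^{1/2}M_n\Sigma^{1/2}].$$

### 2.1 Limiting Formulation for Overlapping Classes

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$, and consider

$$\min\big\{\mathbf{Tr}(M):\ M\in\mathbb S^d_+,\ z^\top Mz\ge1\ \text{for all }z\in\Pi\big\}.\tag{2}$$

Suppose that $\mathbf z=(z_1,\dots,z_N)$ is such that the matrices $z_iz_i^\top$ form a basis of $\mathbb S^d$. Let $M(\mathbf z)$ be the solution of the equations $z_i^\top Mz_i=1$, and let $K(\mathbf z)$ be the open cone $\{\sum_i\lambda_iz_iz_i^\top:\lambda_i>0\}$. If $C=\sum_i\lambda_iz_iz_i^\top\in K(\mathbf z)$ and $z_i^\top Mz_i\ge1$ for all $i$, then

$$\langle C,M\rangle\ge\sum_i\lambda_i=\langle C,M(\mathbf z)\rangle,\quad\text{with equality only for }M=M(\mathbf z).\tag{3}$$

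We call $\mathbf z$ *admissible* if $M(\mathbf z)$ is positive definite and $I\in K(\mathbf z)$.

**Lemma 1** *Almost surely there is, up to order, exactly one admissible tuple $\mathbf z$ of points of $\Pi$ for which $M(\mathbf z)$ is feasible in (2). The matrix $M_*=M(\mathbf z)$ is the unique solution of (2).*

**Proof** A large multiple of $I$ is feasible, so a minimizer $M_*$ exists by compactness.

If a feasible matrix were singular, then $\Pi$ would avoid the $r$-neighborhood of some line through the origin, for some rational $r>0$. Fix $r$. There are $O(T^{d-1})$ centered segments of length $T$ such that every such neighborhood contains the $r/2$-neighborhood of one of them. Each of the latter is empty with probability at most $e^{-cT}$. Letting $T\to\infty$ shows that almost surely every feasible matrix is positive definite.

The following also hold almost surely:

1. Any $N$ of the matrices $zz^\top$, $z\in\Pi$, are linearly independent.
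2. $I$ is not in the span of $N-1$ of them.
3. No $N+1$ points of $\Pi$ satisfy $z^\top Mz=1$ with a common $M$.

Indeed, each statement fails only on a Lebesgue-null set of tuples. For the first two, the relevant determinant is a nonzero polynomial because rank-one matrices span $\mathbb S^d$. For the third, $N$ of the points determine $M$.

Near the positive definite matrix $M_*$, only the active constraints of (2) matter. By Farkas' lemma, $I$ is a nonnegative combination of the active matrices $zz^\top$. Hence exactly $N$ constraints are active and all coefficients are positive, so the active points form an admissible tuple. Both uniqueness statements follow from (3). ■

Put $S_*=[M_*]$ and $t_*=1/\mathbf{Tr}(M_*)$. By homogeneity, $S_*$ is the unique maximizer over $\mathcal P$ of $\min_{z\in\Pi}z^\top Sz$, and the maximum is $t_*$.

**Theorem 2** *Under (A1)–(A3), the law of $S_n$ converges in total variation to the law of $S_*$.*

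**Proof** Define $h$ by $n^2h^d\rho\det(\Sigma)^{1/2}=1$, and put $\xi_{ij}=h^{-1}\Sigma^{-1/2}(x_i-x_j)$. Let $\Pi_n$ consist of the points $\xi_{ij}$ with $y_i<y_j$. Its intensity at $\xi$ is

$$n(n-1)h^d\det(\Sigma)^{1/2}g(h\Sigma^{1/2}\xi),\qquad g(z)=\sum_{a<b}\int f_a(x+z)f_b(x)\,dx.$$

The function $g$ is bounded and continuous with $g(0)=\rho$. So the intensity tends to $1$ uniformly on each $B_R$.

Fix $R$ and let $\Lambda_n$ be the intensity measure of $\Pi_n\cap B_R$. Call a pair *close* if its labels differ and $\|\xi_{ij}\|\le R$. Let $p_n$ be the probability that $\{1,2\}$ and $\{1,3\}$ are both close. Theorem 3.1 of Decreusefond et al. (2016), applied to pairs of independent points, gives

$$d_{TV}(\Pi_n\cap B_R,\ \Pi\cap B_R)\le d_{TV}(\Lambda_n,\mathrm{Leb}|_{B_R})+4n^3p_n+72\Lambda_n(B_R)^2/n.$$

The densities are bounded, so $n^3p_n=O(n^3h^{2d})=O(1/n)$. We can therefore couple the sample with $\Pi$ so that, with probability tending to one,

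$$\Pi_n\cap B_R=\Pi\cap B_R\quad\text{and every close pair belongs to }\mathcal D.\tag{4}$$

For the second statement, note that by (A2) a close pair outside $\mathcal D$ forces some point to have two differently labeled points within distance $hR$. This has probability $O(n^3h^{2d})$.

Let $C_n=\Sigma^{-1/2}[X_{\mathcal S}]\Sigma^{-1/2}$, which tends to $I$ in probability. By homogeneity and the substitution $A=h^2\Sigma^{1/2}M\Sigma^{1/2}$, we have $S_n=[A]$, where $A$ solves

$$\min\{\langle C_n,A\rangle:\ A\in\mathbb S^d_+,\ \xi_\tau^\top A\xi_\tau\ge1\ \text{for all }\tau\in\mathcal D\}.\tag{5}$$

Take $\mathbf z$ from Lemma 1. The cone $K(\mathbf z)$ is a neighborhood of $I$ whose law does not depend on $n$, so it contains $C_n$ with probability tending to one. Suppose that it does, that (4) holds, and that $M_*\succ R^{-2}I$. Then $M_*$ is feasible in (5), and the constraints of (5) include those given by $z_1,\dots,z_N$. By (3), $S_n=S_*$. Consequently

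$$\limsup_{n\to\infty}d_{TV}(S_n,S_*)\le\mathbb P\big(\lambda_{\min}(M_*)\le R^{-2}\big),$$

and we let $R\to\infty$. ■

The law of $S_*$ is invariant under rotations. Thus, with local pairs, a feature that is pure noise asymptotically receives a weight with the same distribution as the most informative feature. Moreover, no test based on $[M_n]$ can asymptotically distinguish two data distributions that satisfy our assumptions with the same $\Sigma$.

### 2.2 Limiting Formulation for Separable Classes

The randomness does not require label noise.

**Proposition 3** *Assume (A2) and (A3). Let $y$ be determined by the sign of $e^\top x$ for a unit vector $e$. Let $x$ have a continuous, compactly supported density $f$ that does not vanish identically on $e^\perp$. Then $S_n$ converges in total variation to an absolutely continuous law on $\mathcal P$.*

**Proof** Repeat the preceding proof with $h=n^{-2/(d+1)}$. With a suitable order of the two labels, $g(hz)/h\to(e^\top z)_+\int_{e^\perp}f^2$ uniformly on bounded sets. The intensity of $\Pi_n$ therefore converges to $c\,(e^\top\Sigma^{1/2}\xi)_+$ with $c>0$. A point with a differently labeled point within distance $hR$ is itself within $hR$ of $e^\perp$. So both estimates for triples become $O(n^3h^{2d+1})=o(1)$.

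The new intensity still gives mass at least $c_rT$ to the $r$-neighborhood of any long centered segment of length $T$. Hence the proofs of Lemma 1 and Theorem 2 apply to the new Poisson process. Finally, for fixed directions $z_i/\|z_i\|$, the matrix $M(\mathbf z)$ is an invertible linear function of $(\|z_i\|^{-2})_{i\le N}$. The tuples for which $[M(\mathbf z)]$ lies in a given null set thus form a null set, which the process almost surely avoids. ■

## 3. Distribution of the Learned Metric

We return to problem (2). List its active points $z_1,\dots,z_N$ in uniformly random order, write $I=\sum_i\lambda_iz_iz_i^\top$, and put

$$u_i=t_*\lambda_i,\qquad v_i=M_*^{1/2}z_i,\qquad V=\kappa_d\det(M_*)^{-1/2}.$$

The $v_i$ are unit vectors, and $V$ is the volume of the empty ellipsoid $\{z:z^\top M_*z<1\}$. Since $\sum_i\lambda_i=\mathbf{Tr}(M_*)$, the vector $u$ lies in the probability simplex $\triangle\subset\mathbb R^N$. We have

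$$\sum_iu_iz_iz_i^\top=t_*I,\qquad S_*=\sum_iu_iv_iv_i^\top.\tag{6}$$

The first identity shows that $u$ solves the eigenvalue formulation of DML-eig for $\Pi$, namely the minimization of $\lambda_{\max}(\sum_zu_zzz^\top)$ over probability weights. At the optimum all $d$ eigenvalues coincide.

### 3.1 The Exact Law

Let $\Delta(v)$ be the absolute determinant of $v_1v_1^\top,\dots,v_Nv_N^\top$ in an orthonormal basis of $\mathbb S^d$. Let $\Gamma$ be the second-moment operator of $v_1v_1^\top$ under $\sigma$, so that

$$\langle A,\Gamma A\rangle=\int(\omega^\top A\omega)^2\,\sigma(d\omega)=\frac{\mathbf{Tr}(A)^2+2\|A\|^2}{d(d+2)}.$$

Its eigenvalues are $1/d$ on multiples of $I$ and $2/(d(d+2))$ on traceless matrices. Expanding the squared determinant gives

$$\int\Delta^2\,d\sigma^N=N!\det\Gamma=\frac{N!}{d}\Big(\frac{2}{d(d+2)}\Big)^{N-1}.\tag{7}$$

Let $L=\Delta^2/\int\Delta^2d\sigma^N$. Let $\nu$ be the uniform probability measure on $\triangle$, and let $Q=\nu\otimes\sigma^N$.

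**Theorem 4** *The volume $V$ has the $\mathrm{Gamma}(N,1)$ distribution and is independent of $(u,v)$. The density of $(u,v)$ with respect to $Q$ is*

$$\Big(\frac d{d+2}\Big)^{N-1}L(v)\,\det\Big(d\sum_{i=1}^Nu_iv_iv_i^\top\Big)^{-(d+1)/2}.\tag{8}$$

*Together with (6), this determines the law of $S_*$.*

**Proof** By Lemma 1 and the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4), $\mathbf z$ has Lebesgue density $e^{-V}/N!$ on the admissible tuples. We change variables three times.

First write $z_i=s_i^{-1/2}\omega_i$ with $\|\omega_i\|=1$, and let $b=d\kappa_d/2$. Then $dz_i=b\,s_i^{-d/2-1}ds_i\,\sigma(d\omega_i)$. For $M=M(\mathbf z)$ we have $s_i=\omega_i^\top M\omega_i$, so $ds=\Delta(\omega)\,dM$. For fixed $M$, the map $\omega_i\mapsto v_i=s_i^{-1/2}M^{1/2}\omega_i$ is a diffeomorphism of the sphere, and

$$\sigma(dv_i)=\det(M)^{1/2}s_i^{-d/2}\sigma(d\omega_i),\qquad\Delta(v)=\det(M)^{(d+1)/2}\Delta(\omega)\prod_is_i^{-1}.$$

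The second identity holds because $X\mapsto M^{1/2}XM^{1/2}$ has determinant $\det(M)^{(d+1)/2}$ on $\mathbb S^d$. Since $b^N\det(M)^{-N/2}=(d/2)^NV^N$, we obtain

$$d\mathbf z=(d/2)^N\,V^N\det(M)^{-(d+1)/2}\Delta(v)\,dM\,\sigma^N(dv).$$

Next, the condition $I\in K(\mathbf z)$ says that $M=\sum_i\lambda_iv_iv_i^\top$ with all $\lambda_i>0$. When $\Delta(v)\ne0$, every such $M$ is positive definite, and $dM=\Delta(v)\,d\lambda$.

Finally put $\lambda=ru$ with $r>0$ and $u\in\triangle$, and let $S=\sum_iu_iv_iv_i^\top$. Then

$$d\lambda=\frac{r^{N-1}}{(N-1)!}\,dr\,\nu(du),\qquad\det(M)^{-(d+1)/2}=r^{-N}\det(S)^{-(d+1)/2}.$$

For fixed $(u,v)$ the volume $V$ is proportional to $r^{-d/2}$, so $|dr|/r=(2/d)|dV|/V$. The law of $(V,u,v)$ is therefore

$$\frac{V^{N-1}e^{-V}}{(N-1)!}\,dV\ \times\ \frac{(d/2)^{N-1}}{N!}\,\Delta(v)^2\det(S)^{-(d+1)/2}\,Q(du,dv).$$

Substituting (7) gives (8). ■

Consider the rescaled dual variables

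$$\ell_i=u_i\|z_i\|^2/t_*=u_i\,v_i^\top S_*^{-1}v_i,$$

which sum to $d$. Write $\mathrm{cond}(S)=\lambda_{\max}(S)/\lambda_{\min}(S)$.

**Corollary 5** *Each $\ell_i$ has the $\mathrm{Beta}(1,\frac{d-1}2)$ distribution, that is, $\mathbb P(\ell_i>t)=(1-t)^{(d-1)/2}$ for $0\le t\le1$. Moreover, $\mathbb E\,\mathrm{cond}(S_*)^{(d-1)/2}=\infty$.*

**Proof** Condition on $v$ and on $u'_i=u_i/(1-u_1)$, $i\ge2$. The matrix $S'=\sum_{i\ge2}u_i'v_iv_i^\top$ is almost surely invertible, because $N-1\ge d$. Put $q=v_1^\top(S')^{-1}v_1$ and $s=u_1/(1-u_1)$. Then

$$S_*=(1-u_1)(S'+sv_1v_1^\top),\qquad\det S_*=(1-u_1)^d(1+sq)\det S'.$$

Under $\nu$, the variable $u_1$ is independent of $u'$ and has density proportional to $(1-u_1)^{N-2}$. By (8), its conditional law is proportional to

$$(1-u_1)^{-2}(1+sq)^{-(d+1)/2}du_1=(1+sq)^{-(d+1)/2}ds.$$

The Sherman–Morrison formula gives $\ell_1=sq/(1+sq)$, which proves the first claim.

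The matrix $S'+sv_1v_1^\top$ has an eigenvalue at least $s$. It also has one at most $1$, as is seen by testing a direction orthogonal to $v_1$. Thus $\mathrm{cond}(S_*)\ge s$, and $s$ has infinite conditional moment of order $(d-1)/2$. ■

### 3.2 The Learned Metric in the Plane

For $d=2$, DML-eig is asymptotically equivalent to multiplying the whitened data by a Gaussian matrix.

**Theorem 6** *Let $d=2$, and let $G$ be a $2\times2$ matrix with independent standard normal entries. Then $S_*$ has the same law as $[G^\top G]$. In particular,*

$$\mathbb P(\mathrm{cond}(S_*)>t)=\frac{2\sqrt t}{1+t},\qquad t\ge1.$$

**Proof** Write $v_j=(\cos\alpha_j,\sin\alpha_j)^\top$, $\zeta_j=e^{2\mathrm i\alpha_j}$ and $\zeta=\sum_{j=1}^3u_j\zeta_j$. Then

$$2\sum_ju_jv_jv_j^\top=\begin{pmatrix}1+\mathrm{Re}\,\zeta&\mathrm{Im}\,\zeta\\ \mathrm{Im}\,\zeta&1-\mathrm{Re}\,\zeta\end{pmatrix},$$

and this matrix has determinant $1-|\zeta|^2$. The quantity $\Delta(v)$ is proportional to the area of the inscribed triangle $\zeta_1\zeta_2\zeta_3$, and hence to $\prod_{j<k}|\zeta_j-\zeta_k|$.

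By Weyl's integration formula, under the probability measure $L\,dQ$ the $\zeta_j$ are distributed as the eigenvalues of a Haar unitary $3\times3$ matrix. The eigenvectors of that matrix may be taken Haar distributed and independent of the eigenvalues. The squared moduli of their first coordinates then have law $\nu$. So $\zeta$ is distributed as the $(1,1)$ entry of the matrix. This is one coordinate of a uniform unit vector in $\mathbb C^3$, and its density on the unit disc is $\frac2\pi(1-|\zeta|^2)$.

Multiplying by the remaining factor $\frac14(1-|\zeta|^2)^{-3/2}$ in (8), we find that the true density of $\zeta$ is

$$\frac1{2\pi}(1-|\zeta|^2)^{-1/2}.$$

Thus $S_*$ has density proportional to $\det(S)^{-1/2}$ on $\mathcal P$. So does $[G^\top G]$, since $G^\top G$ has the Wishart density proportional to $\det(A)^{-1/2}e^{-\mathbf{Tr}(A)/2}$.

Finally, $\sqrt{1-|\zeta|^2}$ is uniform on $(0,1)$, and it equals $2\sqrt c/(1+c)$ for $c=\mathrm{cond}(S_*)$. ■

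The limiting condition number therefore has median $7+4\sqrt3\approx13.9$ and infinite mean.

### 3.3 The Learned Metric in High Dimension

Let $\bar S=d\cdot S_*$, which has the same trace as $I$.

**Theorem 7** *As $d\to\infty$, the following hold in probability.*

*(a) The empirical spectral distribution of $\frac{\sqrt d}2(\bar S-I)$ converges weakly to the semicircle law on $[-2,2]$.*

*(b) $\|\bar S-I\|\to2$.*

*(c) $\kappa_d(d\,t_*)^{d/2}/N\to1/e$.*

Part (c) measures what the optimization gains. The unlearned metric $I/d$ would reach the optimal value $t_*$ if the $(1+o(1))d^2/(2e)$ shortest points of $\Pi$ were deleted.

To prove the theorem, we show that passing from $Q$ to (8) costs only a factor $e^{O(d\ln d)}$. Deviations under $Q$ are much less likely than the inverse of this factor, provided that no weight is large. We first exclude large weights.

**Lemma 8** *With probability tending to one, $\det\bar S\ge d^{-6}$ and $\max_iu_i\le d^{-19/10}$.*

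**Proof** Since $M_*=\bar S/(d\,t_*)$, we have

$$\kappa_d(d\,t_*)^{d/2}=V\det(\bar S)^{1/2}.\tag{9}$$

Let $r_0=\min_{z\in\Pi}\|z\|$. The variable $V_0=\kappa_dr_0^d$ is standard exponential. Comparison with $I/d$ gives $d\,t_*\ge r_0^2$, so $\det\bar S\ge(V_0/V)^2$. With probability tending to one, $V_0\ge1/d$ and, by Theorem 4, $V\le d^2$. This proves the first bound.

On that event the eigenvalues $\eta_j$ of $\bar S$ satisfy $\sum_j(\eta_j-1-\ln\eta_j)\le6\ln d$. Every term is nonnegative, so $\lambda_{\max}(\bar S)\le7\ln d$ for large $d$. By Corollary 5, $\max_i\ell_i\le6\ln d/(d-1)$ except with probability at most $Nd^{-3}$. Hence

$$u_i\le\ell_i\lambda_{\max}(S_*)\le\frac{42\ln^2d}{d(d-1)}\quad\text{for all }i.\qquad■$$

**Lemma 9** *Let $\mathcal B_d$ be sets of pairs $(u,v)$ such that, for some $c>0$ and all large $d$,*

$$Q\big(\mathcal B_d\cap\{\max_iu_i\le d^{-19/10}\}\big)\le e^{-cd^{3/2}}.$$

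*Then the probability of $\mathcal B_d$ under (8) tends to zero.*

**Proof** By Lemma 8 and the Cauchy–Schwarz inequality, this probability is at most

$$o(1)+d^{3(d+1)}\,(\mathbb E_QL^2)^{1/2}\,e^{-cd^{3/2}/2}.$$

It suffices to show that $\mathbb E_QL^2\le e^{O(d\ln d)}$.

Let $\phi(\omega)=\Gamma^{-1/2}(\omega\omega^\top)$, whose second-moment operator under $\sigma$ is the identity. By (7) and Gram–Schmidt orthogonalization,

$$L=\prod_{i=1}^N\frac{\|P_i\phi(v_i)\|^2}{N-i+1},$$

where $P_i$ projects onto the orthogonal complement of $\phi(v_1),\dots,\phi(v_{i-1})$. Almost surely $P_i$ has rank $N-i+1$.

Fix an orthogonal projection $P$ of rank $m$, and let $\psi=\|P\phi\|^2$. Then $\int\psi\,d\sigma=m$. The derivative of $\omega\mapsto\omega\omega^\top$ in a unit tangent direction has norm $\sqrt2$, and $\Gamma^{-1}$ has operator norm $d(d+2)/2$. Hence $\|\nabla\psi\|^2\le4d(d+2)\psi$. The Poincaré inequality on the sphere gives

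$$\mathrm{Var}_\sigma(\psi)\le\frac1{d-1}\int\|\nabla\psi\|^2d\sigma\le16\,d\,m.$$

Integrating out $v_N,\dots,v_1$ in turn, we get

$$\mathbb E_QL^2\le\prod_{m=1}^N\Big(1+\frac{16d}m\Big)\le e^{16d(1+\ln N)}.\qquad■$$

The last ingredient concerns independent vectors. Fix $w\in\mathbb C$ with $\mathrm{Im}\,w>0$, and let $F(Y)$ be the real or the imaginary part of $d^{-1}\mathbf{Tr}\,(Y-wI)^{-1}$. Let $W_d$ be the traceless part of a matrix from the Gaussian orthogonal ensemble with off-diagonal variance $1/(d+2)$.

**Lemma 10** *Let $v_1,\dots,v_N$ be independent with law $\sigma$. Let $0\le a_i\le d^{-9/10}$ be deterministic with $\|a\|^2\le5$, and put $H=\sum_ia_i(v_iv_i^\top-I/d)$. For each $\varepsilon\in(0,1)$ and all $d\ge d_0(\varepsilon,w)$, the inequalities*

$$\big|\|H\|^2-\|a\|^2\big|\le2\varepsilon,\qquad\big|F(\sqrt d\,H/2)-\mathbb EF(\|a\|W_d/2)\big|\le2\varepsilon$$

*hold except with probability at most $e^{-\varepsilon d^{3/2}/2}$.*

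Its proof uses standard martingale and replacement arguments and is given in Appendix B.

**Proof of Theorem 7** Put $a=d\cdot u$, so that $\bar S-I=\sum_ia_i(v_iv_i^\top-I/d)$.

Under $Q$ we may write $u_i=E_i/T$, where the $E_i$ are independent standard exponentials and $T=\sum_iE_i$. Fix a small $\delta>0$. Except with probability $2e^{-cN}$, we have $|T/N-1|\le\delta$. If also $\max_iu_i\le d^{-19/10}$, then every $E_i$ is at most $2d^{1/10}$. By Hoeffding's inequality, $N^{-1}\sum_i\min(E_i,2d^{1/10})^2$ is within $\delta$ of its mean $2-o(1)$, except with probability $2e^{-cd^{8/5}}$. So on the set $\{\max_iu_i\le d^{-19/10}\}$, outside these two exceptional events,

$$\|a\|^2=\frac{d^2\sum_iE_i^2}{T^2}=4+O(\delta)+o(1).$$

Now apply Lemma 10 conditionally on $u$, and then Lemma 9. Since $\delta$ and $\varepsilon$ are arbitrary, this proves (b).

The function $F$ is Lipschitz with constant $O(d^{-1/2})$, and $\mathbb E\|W_d\|\le\sqrt d$. So the same argument gives $F(\sqrt d(\bar S-I)/2)-\mathbb EF(W_d)\to0$ in probability. By Wigner's theorem, the mean Stieltjes transform of $W_d$ converges to that of the semicircle law. This holds for every $w$, which proves (a).

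For (c), let $\gamma_j$ be the eigenvalues of $\sqrt d(\bar S-I)/2$. By (b), $d^{-1}\sum_j\gamma_j^2\to1$. By (a), $d^{-1}\sum_j\min(\gamma_j^2,4)\to1$. Hence $\max_j\gamma_j^2/d\to0$, that is, $\bar S-I\to0$ in operator norm. As $\bar S-I$ is traceless,

$$\ln\det\bar S=-\big(\tfrac12+o(1)\big)\|\bar S-I\|^2\to-2.$$

Since $V/N\to1$, claim (c) follows from (9). ■

## 4. The Effect of Smoothing

The Frank–Wolfe algorithm of Ying and Li is applied to a smoothed version of (1), namely

$$\max\Big\{-\mu\ln\sum_{\tau\in\mathcal D}e^{-\langle X_\tau,M\rangle/\mu}:\ M\in\mathbb S^d_+,\ \langle X_{\mathcal S},M\rangle=1\Big\}.\tag{10}$$

We take $\mu=\theta_n/\mathbf{Tr}(X_{\mathcal S})$ for a deterministic sequence $\theta_n>0$, so that $\theta_n$ has the units of a squared distance. Let $M_n^\mu$ solve (10), and put $S_n^\mu=[\Sigma^{1/2}M_n^\mu\Sigma^{1/2}]$.

**Theorem 11** *Assume (A1)–(A3).*

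*(a) If $n^{4/d}\theta_n\to0$, then $S_n^\mu\to S_*$ in distribution.*

*(b) If $n^{4/d}\theta_n\to\infty$ and $n^{2/d}\theta_n\to0$, then $S_n^\mu\to I/d$ in probability, that is, $[M_n^\mu]\to[\Sigma^{-1}]$. For global pairs the second condition can be relaxed to $\theta_n\to0$.*

**Proof** Keep the notation of the proof of Theorem 2. Put $\beta=h^2/\theta_n$, which is a constant multiple of $(n^{4/d}\theta_n)^{-1}$, and let

$$Z_n(A)=\sum_{\tau\in\mathcal D}e^{-\beta\xi_\tau^\top A\xi_\tau}.$$

Then $S_n^\mu=[C_n^{-1/2}SC_n^{-1/2}]$, where $S$ minimizes $Z_n(C_n^{-1/2}SC_n^{-1/2})$ over $\mathcal P$.

Pointwise convergence of finite convex functions on an open convex set is locally uniform (Rockafellar, 1970, Theorem 10.8). The same holds for convergence in probability, by passing to subsequences on a countable dense set. Since $C_n\to I$, it therefore suffices to find an increasing transform of $Z_n$ that is convex and converges in probability at each $A\succ0$, with a limit that has a unique minimizer among the positive definite elements of $\mathcal P$. Convexity then forces $S_n^\mu$ to converge to that minimizer.

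(a) Here $\beta\to\infty$. Let $R=R_n\to\infty$ slowly, and couple all the samples to one process $\Pi$ so that (4) holds with probability tending to one. For fixed $A\succ0$, the minimum $m_n=\min_{\tau\in\mathcal D}\xi_\tau^\top A\xi_\tau$ then equals $\min_{z\in\Pi}z^\top Az$ with probability tending to one. For $\beta\ge1$,

$$-m_n\le\beta^{-1}\ln Z_n(A)\le-(1-\beta^{-1})m_n+\beta^{-1}\ln\sum_{\tau\in\mathcal D}e^{-\xi_\tau^\top A\xi_\tau}.$$

The last sum has bounded expectation, because the intensity of $\Pi_n$ is uniformly bounded. So the convex function $\beta^{-1}\ln Z_n(A)$ converges to $-\min_{z\in\Pi}z^\top Az$, whose unique minimizer on $\mathcal P$ is $S_*$.

(b) Here $\beta\to0$, and $\beta^{-d/2}$ is a constant multiple of $n^2\theta_n^{d/2}$. Let $\bar Z_n$ be the sum defining $Z_n$, extended to all ordered pairs with distinct labels. Since $\theta_n\to0$ and $g$ is bounded and continuous,

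$$\mathbb E\bar Z_n(A)=(2+o(1))(\pi/\beta)^{d/2}\det(A)^{-1/2}.$$

Only pairs of terms that share an index contribute to the variance, so

$$\mathrm{Var}\,\bar Z_n(A)=O(n^2\theta_n^{d/2}+n^3\theta_n^d)=o(\beta^{-d}).$$

If a pair $(i,j)$ with distinct labels is missing from $\mathcal D$, then by (A2) a third point lies within $\|x_i-x_j\|$ of $x_i$. Given the two examples, this has probability $O(n\|x_i-x_j\|^d)$. Thus $\mathbb E(\bar Z_n-Z_n)=O(n^3\theta_n^d)$, which is $o(\beta^{-d/2})$ when $n^{2/d}\theta_n\to0$. For global pairs the difference is zero.

In both cases $\beta^{d/2}Z_n(A)\to2\pi^{d/2}\det(A)^{-1/2}$ in probability. The unique minimizer of this limit on $\mathcal P$ is $I/d$. ■

By Appendix A, the threshold corresponds to $\mu$ of order $n^{-1-2/d}$ for local pairs and $n^{-2-4/d}$ for global pairs. In regime (b), local pairs yield the Euclidean metric. Global pairs with equally likely classes yield the inverse within-class covariance, which is the metric of relevant component analysis (Bar-Hillel et al., 2005).

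## 5. Related Work and Discussion

Ying and Li (2012) analyzed the optimization error of DML-eig on a fixed sample. Statistical work on metric learning has mainly concerned averaged losses, for which Jin et al. (2009) and Verma and Branson (2015) proved generalization bounds. Alishahi et al. (2023) proved that a likelihood method recovers the true metric from noisy pair labels, and found in experiments that it outperforms DML-eig. We know of no earlier limit theorem for the solution of (1) or (10).

Poisson limits for short interpoint distances go back to Silverman and Brown (1978), and we used the total variation form of Decreusefond et al. (2016). Linear programs with Poisson constraints occur in nonregular regression (Smith, 1994; Knight, 2001). There they describe the magnified error of a consistent estimator, whereas (2) describes the estimator itself.

Replacing $\Pi$ by the nonzero points of a lattice turns the feasible set of (2) into the Ryshkov polyhedron, whose vertices are Voronoi's perfect forms (Schürmann, 2009). For the Poisson process, the facets project to a random tessellation of the positive definite matrices modulo scale. When $d=2$ this is the ideal Poisson–Voronoi tessellation of the hyperbolic plane, whose face intensities and zero cell were described by D'Achille et al. (2023). Davalo et al. (2026) introduced tessellations of this kind for general $d$. Their results on locally finite cells with bounded sides are close to the qualitative Lemma 1. In this language, Section 3 gives the law of the vertex dual to the ideal Delaunay simplex that contains a given point.

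Several of our tools are classical. The Gamma law of $V$ and its independence from the shape are an instance of the complementary theorems of stochastic geometry (Møller and Zuyev, 1996). The first substitution in Theorem 4 is of Blaschke–Petkantschin type. The description of the spectral measure of a Haar unitary matrix used in Theorem 6 can be found in Killip and Nenciu (2004). For independent vectors, the semicircle law behind Lemma 10 goes back to Bai and Yin (1988), and our replacement argument follows Chatterjee (2006). The additional difficulty in Theorem 7 is that the vectors and their weights are selected by an optimization problem.

Our results have a limited scope in three respects. The dimension is fixed as $n\to\infty$, and Theorem 7 takes $d\to\infty$ afterwards. The approximation needs the length $n^{-2/d}$ to be small on the scale of the densities, so it does not conflict with the good performance that Ying and Li report on moderate samples in higher dimensions. Finally, the theorems concern the learned metric, and they do not assert that a classifier using it is inconsistent.

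## 6. Conclusion

For overlapping classes, DML-eig asymptotically whitens the similar pairs and then applies a random distortion that is unrelated to the data distribution. We computed the law of this distortion, identified it in the plane, and determined its size and spectrum in high dimension. Smoothing above an explicit threshold removes the distortion and leaves only the whitening. It remains open how fast $n$ must grow with $d$ for this behavior to set in.

## Appendix A. The Scatter of the Similar Pairs

Let $p_a=\mathbb P(y=a)>0$, and assume that each class has a density.

**Lemma 12** *(a) For global pairs, if $\mathbb E\|x\|^2<\infty$, then $n^{-2}X_{\mathcal S}\to2\sum_ap_a^2\,\mathrm{Cov}(x\mid y=a)$ in probability.*

*(b) Suppose that each class distribution has bounded support and, for some $c>0$, gives mass at least $cr^d$ to every ball of radius $r\le1$ centered in its support. Then for local pairs $n^{2/d-1}X_{\mathcal S}$ converges in probability to a positive multiple of $I$.*

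The condition in (b) holds, for example, if each class density is supported on a finite union of convex bodies and is bounded away from zero there.

**Proof** Part (a) is the law of large numbers for U-statistics.

For (b) we use the local approximation method of Penrose and Yukich (2003). Condition on the labels, and consider one class, with points $x_1,\dots,x_m$. Let $Y_i=m^{2/d}\sum_jX_{(i,j)}$, summed over the $k$ nearest neighbors of $x_i$ in that class. By the mass assumption and a binomial tail bound, the $k$-th neighbor is farther than $tm^{-1/d}$ with probability at most $Ce^{-c't^d}$. Hence each moment of $\|Y_i\|$ is bounded in $m$.

Almost surely $x_1$ and $x_2$ are distinct Lebesgue points of the class density, at which it is positive. Condition on them, and magnify the other points by $m^{1/d}$ around each. On bounded sets, the two configurations converge in total variation to independent homogeneous Poisson processes. So $(Y_1,Y_2)$ converges in distribution to a pair of independent copies of a nonzero positive semi-definite matrix with a rotation-invariant law. Its mean is $c_aI$ for some $c_a>0$.

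The moment bounds and exchangeability now give $m^{-1}\sum_iY_i\to c_aI$ in $L^2$. Summing over the classes yields $n^{2/d-1}X_{\mathcal S}\to\sum_ap_a^{1-2/d}c_aI$. ■

## Appendix B. Proof of Lemma 10

Write $U_i=v_iv_i^\top-I/d$, so that $\mathbb EU_i=0$ and $\|U_i\|^2=1-1/d$. Constants $C$ depend only on $w$. We first show that

$$\mathbb Ee^{\langle A,U_i\rangle}\le e^{2\|A\|^2/d^2}\qquad\text{for }A\in\mathbb S^d,\ \|A\|\le d/4.\tag{11}$$

We may assume that $A$ is traceless, with eigenvalues $\alpha_j$. Write $v_i=\chi/\|\chi\|$ for a standard Gaussian vector $\chi$. Then $\langle A,U_i\rangle=\mathbb E(\chi^\top A\chi/d\mid v_i)$. By Jensen's inequality, the left side of (11) is at most $\prod_j(1-2\alpha_j/d)^{-1/2}$. Now use $-\frac12\ln(1-2t)\le t+2t^2$ for $|t|\le1/4$.

In the rest of the proof, $\gamma=\pm d^{3/2}$ and $d$ is large.

*The Frobenius norm.* Let $H_k=\sum_{i\le k}a_iU_i$. Then

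$$\|H_k\|^2=(1-1/d)\sum_{i\le k}a_i^2+2\sum_{i\le k}a_i\langle H_{i-1},U_i\rangle.$$

Consider the martingale

$$m_k=2\sum_{i\le k}a_i\langle H_{i-1},U_i\rangle\,\mathbf 1\{\|H_{i-1}\|^2\le6\}.$$

Since $2\sqrt6\,|\gamma|a_i\le d/4$, inequality (11) applies to each increment and gives $\mathbb Ee^{\gamma m_N}\le e^{240d}$. By Doob's inequality, $\max_k|m_k|\le\varepsilon$ except with probability $2e^{240d-\varepsilon d^{3/2}}$. On that event, induction on $k$ shows that all the indicators equal one. Hence $\big|\|H\|^2-\|a\|^2\big|\le\varepsilon+5/d$.

*Concentration of $F$.* Put $b_i=\sqrt d\,a_i/2$ and $Y=\sum_ib_iU_i$. Then $b_i\le d^{-2/5}$ and $\sum_ib_i^2\le2d$. The resolvent has operator norm at most $1/\mathrm{Im}\,w$. Differentiating it shows that, at every point of $\mathbb S^d$,

$$\|\nabla F\|\le Cd^{-1/2},\qquad|D^kF[X,\dots,X]|\le C\|X\|^k/d\quad(k=2,3).\tag{12}$$

These bounds are preserved when we average translates of $F$. Expand the $i$-th increment of the Doob martingale of $F(Y)$ in the variable $b_iU_i$. It takes the form $b_i\langle A_i,U_i\rangle+r_i$. Here $A_i$ depends only on $v_1,\dots,v_{i-1}$ and satisfies $\|A_i\|\le Cd^{-1/2}$, while $r_i$ is conditionally centered and satisfies $|r_i|\le Cb_i^2/d$.

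We have $2|\gamma|b_i\|A_i\|\le d/4$. So the Cauchy–Schwarz inequality, (11) and Hoeffding's lemma, applied to each increment, give

$$\mathbb Ee^{\gamma(F(Y)-\mathbb EF(Y))}\le\exp\Big(C\gamma^2\sum_i\big(b_i^2d^{-3}+b_i^4d^{-2}\big)\Big)\le e^{Cd^{6/5}}.$$

Therefore $|F(Y)-\mathbb EF(Y)|\le\varepsilon$ except with probability $2e^{Cd^{6/5}-\varepsilon d^{3/2}}$.

*The mean of $F$.* Replace the $U_i$, one at a time, by independent copies $G_i$ of $W_d/\sqrt d$. Both $U_i$ and $G_i$ are centered and traceless, with covariance $2/(d(d+2))$ times the identity on traceless matrices. Both have bounded third moments in Frobenius norm. By Taylor's formula and (12),

$$\Big|\mathbb EF(Y)-\mathbb EF\Big(\sum_ib_iG_i\Big)\Big|\le\frac Cd\sum_ib_i^3\le Cd^{-2/5}.$$

The matrix $\sum_ib_iG_i$ has the law of $\|a\|W_d/2$. Combining the three estimates proves the lemma. ■
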